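# Uniform Error Bounds and Expansions for the Best Discrete Linear $L_p$ Approximation as $p\to1$

Claude

*Autonomous unpublished manuscript*

Fischer showed that the best $L_p$ solution of an overdetermined linear system of full column rank converges, as $p\to1$, to a distinguished $L_1$ solution. We prove that, for a fixed matrix, the $L_p$ solution has an asymptotic expansion in powers of $p-1$ which is uniform in the right-hand side, errors being measured relative to the optimal $L_1$ value. The remainder after $N$ terms is at most $C^N(N!)^2(p-1)^N$, and the factor $(N!)^2$ is in general optimal. For $m$ equations, the relative $L_1$ distance of the residual from its limit is at most $(\frac1{16}\ln^2m+4\ln m+8)(p-1)$ plus an explicit exponentially small term depending on the matrix. The constant $\frac1{16}$ is best possible. For fixed data we determine the exact order of convergence.

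## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $n<m$, with rows $a_1',\dots,a_m'$ and range $V$, and let $y\in\mathbb R^m\setminus V$. For $1<p<\infty$ the function

$$\|Ax-y\|_p^p=\sum_{j=1}^m|a_j'x-y_j|^p \tag{1.1}$$

has exactly one minimizer $x(p)=x(p;y)$. For $p=1$ the minimizers form a polytope $M_1$, and we denote the minimum by $w_1=w_1(y)$.

Fischer [5] proved that $x(p)$ tends, as $p\to1$, to the point $x^*\in M_1$ whose absolute residuals have maximal entropy. This is the natural best $L_1$ approximation of Landers and Rogge [7]. Egger and Taylor [4] obtained the rate $O(p-1)$ for fixed data, which is sharp in general, and an exponential rate when $M_1$ is a single point. At the other endpoint, Descloux's theorem [3] was refined by Quesada, Martínez-Moreno and Navas [8] to an expansion in powers of $1/(p-1)$. We recall that these authors also considered Taylor expansions about $p=1$, although we cannot give an exact reference. The existence of an asymptotic expansion for a single $y$ is therefore not claimed as new.

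Our purpose is to obtain sharp estimates, to all orders, which hold for all $y$ simultaneously. Theorem 4.3 states that, for every $y$, every $p>1$ and every $N\ge1$,

$$\|A(x(p)-x^*)\|_1\le\Big[\Big(\tfrac1{16}\ln^2m+4\ln m+8\Big)(p-1)+2mn\,\theta^{1/(p-1)}\Big]w_1,$$

$$\Big\|A\Big(x(p)-\sum_{k<N}c_k(y)(p-1)^k\Big)\Big\|_1\le C^N(N!)^2(p-1)^N\,w_1 .$$

Here $\theta<1$ and $C$ depend only on $A$, and $\theta$ is explicit. The coefficient of $p-1$ in the first estimate depends only on $m$. Examples in Section 5 show that neither $\frac1{16}$ nor the growth $(N!)^2$ can be improved in general. To our knowledge both estimates are new. They do not follow from pointwise results by compactness: an expansion about $x^*$ involves logarithms and reciprocals of the nonzero residuals, and these are unbounded as $y$ varies.

The main tool is the restricted solution $\xi(p)$, the unique minimizer of (1.1) over $M_1$. For each $y$ the series $\sum c_k(y)(p-1)^k$ converges to $\xi(p)$ when $p$ is close enough to 1. The difference $x(p)-\xi(p)$ is exponentially small, and Theorem 3.3 gives its exact order for fixed data.

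Some of the ideas come from elsewhere. Decompositions into sign-compatible vectors [10] are the basis of the proximity theorems in [2, 6]. Exponential approach to an optimal face is known for exponential and entropic penalties in linear programming [1, 13]. The passage from analytic approximants to smoothness in Section 4 is modeled on Bernstein's proof of the inverse theorems of approximation theory.

Throughout, $\varepsilon=p-1$, $r(p)=Ax(p)-y$, $r^*=Ax^*-y$, and $\varphi(t)=|t|^\varepsilon\operatorname{sgn}t$. Scalar functions act on vectors componentwise. The point $x(p)$ is characterized by

$$A'\varphi(r(p))=0. \tag{1.2}$$

We write $f\asymp g$ if $f/g$ stays between two positive constants as $p\to1+$. The following facts are Theorem 3.3, Lemmas 4.1 and 4.2, and Theorem 4.3 of [5].

**Lemma 1.1.** *The limit $x^*=\lim_{p\to1+}x(p)$ exists and is the unique minimizer of $\sum_j|a_j'x-y_j|\ln|a_j'x-y_j|$ on $M_1$. If $J=\{j\mid r_j^*\ne0\}$ and $\sigma_j=\operatorname{sgn}r_j^*$, then*

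$$M_1=\{x\mid a_j'x=y_j,\ j\notin J;\quad \sigma_j(a_j'x-y_j)\ge0,\ j\in J\}.$$

*There is a vector $u$ with $A'u=0$, $u_j=\sigma_j$ for $j\in J$, and $|u_j|<1$ for $j\notin J$.*

Multiplying an equation by $-1$ does not affect any of our assertions. In proofs we therefore assume $\sigma_j=1$ for $j\in J$. By homogeneity we may also assume $w_1=1$ when convenient.

## 2. Elementary Vectors

A nonzero $g\in V$ is *elementary* if its support is minimal among the supports of nonzero vectors of $V$. Up to scalar multiples there are finitely many such vectors. By Lemma A.1, each $d\in V$ is a sum of at most $n$ elementary vectors $g$ satisfying

$$g_jd_j>0\quad\text{and}\quad|g_j|\le|d_j|\qquad\text{whenever }g_j\neq0. \tag{2.1}$$

We call the terms of such a sum the *components* of $d$.

Put $|g|(I)=\sum_{j\in I}|g_j|$ and define

$$\kappa=n\max\Big\{\frac{\|g\|_1}{|g_j|}\ \Big|\ g\text{ elementary},\ g_j\ne0\Big\},$$

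$$\theta=\max\Big\{\frac{|g|(I)}{|g|(I^c)}\ \Big|\ g\text{ elementary},\ I\subset\{1,\dots,m\},\ |g|(I)<|g|(I^c)\Big\}. \tag{2.2}$$

Then $\kappa\ge1$ and $0\le\theta<1$. Let $V_I$ be the space of vectors in $V$ that vanish outside $I$.

**Lemma 2.1.** *Let $d\in V$, $\delta\ge0$ and $I=\{j\mid|d_j|>\delta\}$. If some $v\perp V_I$ satisfies $d_jv_j>0$ for all $j\in I$, then $\|d\|_1\le\kappa\delta$.*

*Proof.* A component $g$ of $d$ cannot be supported in $I$, since then $g'v$ would be both zero and positive. Hence $0<|g_j|\le\delta$ for some $j$, and $\|g\|_1\le\kappa\delta/n$. Now sum over the components. ∎

The next lemma is a form of the known uniform boundedness of weighted least squares projections [11, 12]. We include the proof to have the constant $\kappa$.

**Lemma 2.2.** (i) *For all $y,\tilde y\in\mathbb R^m$ and $p>1$,*

$$\|A(x(p;y)-x(p;\tilde y))\|_1\le\kappa\|y-\tilde y\|_\infty .$$

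*The same inequality holds for $x^*$.*

(ii) *Regard $W=V_J$ as a subspace of $\mathbb R^J$, and let $D$ be a positive diagonal matrix. The projection $Q$ onto $D^{-1}W$ along $W^\perp$ has absolute row sums at most $\kappa$.*

*Proof.* (i) Apply Lemma 2.1 to $d=A(x(p;y)-x(p;\tilde y))$, with $\delta=\|y-\tilde y\|_\infty$ and $v=\varphi(r(p;y))-\varphi(r(p;\tilde y))$. Here $v\perp V$ by (1.2), and $v_j$ has the sign of $d_j-(y_j-\tilde y_j)$. For $x^*$, let $p\to1$.

(ii) The transpose $Q'$ projects onto $W$ along $DW^\perp$. Thus $d=Q'h$ lies in $W$, and $d-h=Dv$ with $v\perp W$. Lemma 2.1 gives $\|Q'h\|_1\le\kappa\|h\|_\infty$. Take for $h$ the coordinate vectors. ∎

**Lemma 2.3.** *For all $p>1$,*

$$\|A(x(p)-\xi(p))\|_1\le2mn\,\theta^{1/\varepsilon}w_1 .$$

*Proof.* Put $\rho=A\xi(p)-y$, and let $g$ be a component of $r(p)-\rho$. By (2.1), (1.2) and the strict monotonicity of $\varphi$,

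$$g'\varphi(\rho)<g'\varphi(\rho+g)\le g'\varphi(r(p))=0. \tag{2.3}$$

Hence $\|\rho+tg\|_p<\|\rho\|_p$ for small $t>0$. By the definition of $\xi(p)$, this forces $\|\rho+tg\|_1>w_1$.

Let $I=\{j\mid g_j\rho_j<0\}$. For small $t>0$ we have

$$\|\rho+tg\|_1=w_1+t\big(|g|(I^c)-|g|(I)\big).$$

It follows that $|g|(I)<|g|(I^c)$. With $\gamma=|g|(I^c)$, this gives $|g|(I)\le\theta\gamma$.

For $j\notin I$ we have $g_j\varphi(\rho_j+g_j)\ge|g_j|^{1+\varepsilon}$. For $j\in I$ we have $g_j\varphi(\rho_j+g_j)\ge g_j\varphi(\rho_j)\ge-|g_j|w_1^\varepsilon$. Hölder's inequality and (2.3) now yield

$$m^{-\varepsilon}\gamma^{1+\varepsilon}\le\sum_{j\notin I}|g_j|^{1+\varepsilon}\le\theta\gamma w_1^\varepsilon .$$

Therefore $\|g\|_1\le2\gamma\le2m\theta^{1/\varepsilon}w_1$. There are at most $n$ components. ∎

## 3. The Restricted Solution $\xi(p)$

We first compare $\xi(p)$ with $x^*$. Put

$$K_m=\tfrac1{16}\ln^2m+4\ln m+8 .$$

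**Lemma 3.1.** *For all $p>1$, $\|A(\xi(p)-x^*)\|_1\le K_m\varepsilon w_1$.*

*Proof.* Let $w_1=1$, so that the residuals of points of $M_1$ are probability vectors. Put $d=A(\xi(p)-x^*)$. Then $\sum d_j=0$ and $\|d\|_1\le2$. Since $K_m\ge8$, we may assume $\varepsilon\le1/4$ and $d\ne0$. All sums below run over the indices with $d_j\neq0$.

For $0<t<1$ put $\mu_j=r_j^*+td_j\in(0,1)$. With $\Lambda=\ln m$ and $a=m^{\varepsilon/2}$, define

$$h_0(t)=\sum d_j\ln\mu_j,\qquad h_1(t)=\frac a\varepsilon\sum d_j\mu_j^\varepsilon,\qquad q(t)=\sum d_j^2\mu_j^{\varepsilon-1}.$$

The convex functions $\sum\mu_j\ln\mu_j$ and $\sum\mu_j^p$ of $t\in[0,1]$ are minimal at $t=0$ and $t=1$, respectively. Hence $h_0\ge0\ge h_1$. Also $h_0'\ge q$ and $h_1'\ge q$. With $q_0=\inf q$ we obtain $h_0(t)\ge tq_0$ and $h_1(t)\le-(1-t)q_0$, so that

$$q_0\le h_0(t)-h_1(t)=-\sum d_jE_j, \tag{3.1}$$

where

$$E_j=\frac{e^{\varepsilon s_j}-1-\varepsilon s_j}{\varepsilon}-\frac{a\varepsilon\Lambda^2}{16},\qquad s_j=\ln\mu_j+\frac\Lambda2 .$$

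The equality in (3.1) uses $\sum d_j=0$.

Since $s_j\le\Lambda/2$, the first term of $E_j$ lies between $0$ and $a\varepsilon s_j^2/2$. Put $\tau_j=\max\{0,-\ln(m\mu_j)\}$. Then $|s_j|\le\Lambda/2+\tau_j$, and therefore

$$|E_j|\le a\varepsilon\Big(\frac{\Lambda^2}{16}+\frac{\Lambda\tau_j+\tau_j^2}2\Big).$$

We have $\sum\mu_j^{1-\varepsilon}\le m^\varepsilon$, and $\mu_j^{1-\varepsilon}\le m^{\varepsilon-1}e^{-3\tau_j/4}$ whenever $\tau_j>0$. Moreover, $\tau e^{-3\tau/8}\le1$ and $\tau^2e^{-3\tau/8}\le4$ for $\tau\ge0$. Minkowski's inequality gives

$$\Big(\sum E_j^2\mu_j^{1-\varepsilon}\Big)^{1/2}\le m^\varepsilon\varepsilon B,\qquad B=\frac{\Lambda^2}{16}+\frac\Lambda2+2 .$$

By (3.1) and the Cauchy–Schwarz inequality, $q_0\le q(t)^{1/2}m^\varepsilon\varepsilon B$ for every $t$. Hence $q_0^{1/2}\le m^\varepsilon\varepsilon B$. Cauchy–Schwarz also gives $\|d\|_1^2\le m^\varepsilon q(t)$ for every $t$, and so $m^{-3\varepsilon/2}\|d\|_1\le\varepsilon B$. Finally, since $\|d\|_1\le2$,

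$$\|d\|_1\le\varepsilon B+2(1-m^{-3\varepsilon/2})\le\varepsilon(B+3\Lambda)\le K_m\varepsilon.\qquad∎$$

Let $W=V_J\subset\mathbb R^J$ and $\ell=(\ln|r_j^*|)_{j\in J}$, and let $\mathbf 1\in\mathbb R^J$ be the vector of ones. Under our sign convention, the residuals of points of $M_1$ are the nonnegative vectors in $r^*+W$. The vector $u$ and the minimizing property of $x^*$ in Lemma 1.1 show that

$$\mathbf 1\perp W,\qquad\ell\perp W. \tag{3.2}$$

We shall use the function $\psi_\varepsilon(s)=(e^{\varepsilon s}-1)/\varepsilon$, with $\psi_0(s)=s$. It is entire in $(\varepsilon,s)$.

**Lemma 3.2.** *Let $L\ge\max\{1,\|\ell\|_\infty\}$. Then $\varepsilon\mapsto\xi(1+\varepsilon)$ extends holomorphically to the disc $|\varepsilon|<(8\kappa L)^{-2}$. The extension has the value $x^*$ at $0$, and throughout the disc*

$$\|A(\xi(1+\varepsilon)-x^*)\|_1\le w_1/4 .$$

*Proof.* Let $D=\operatorname{diag}(r_j^*)_{j\in J}$, and take $Q$ from Lemma 2.2(ii). For the maximum norm on $\mathbb C^J$ we have $\|Q\|\le\kappa$ and $\|\mathrm{Id}-Q\|\le2\kappa$. On the ball $\|z\|_\infty\le\beta=1/(8\kappa)$ consider

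$$T_\varepsilon(z)=-(\mathrm{Id}-Q)(e^z-\mathbf 1-z)-Q\big(\psi_\varepsilon(\ell+z)-\ell-z\big).$$

Here $|\ell_j+z_j|\le2L$ and $2L|\varepsilon|\le1$. For $|s|\le1$ we have $|e^s-1-s|\le|s|^2$ and $|e^s-1|\le2|s|$. Consequently

$$\|T_\varepsilon(z)\|_\infty\le2\kappa\beta^2+4\kappa L^2|\varepsilon|\le\tfrac34\beta,$$

and the derivative of $T_\varepsilon$ has norm at most $4\kappa\beta+4\kappa L|\varepsilon|\le9/16$. The iterates starting at $0$ therefore converge, uniformly in $\varepsilon$, to a fixed point $z(\varepsilon)$. It is holomorphic, it is real for real $\varepsilon$, and $z(0)=0$.

Applying $\mathrm{Id}-Q$ and $Q$ to the fixed point equation, and using $Q\ell=0$, we get

$$(\mathrm{Id}-Q)(e^z-\mathbf 1)=0,\qquad Q\psi_\varepsilon(\ell+z)=0 .$$

Put $\rho=De^z$. The first equation says that $\rho-r^*$ lies in the complexification of $W$. For real $\varepsilon>0$, the vector $\rho$ is positive and hence is the residual of a point of $M_1$. The second equation and (3.2) give $\rho^\varepsilon\perp W$, so this point is $\xi(1+\varepsilon)$. Since $A$ is injective, $\rho$ defines the required extension. Finally, $\|\rho-r^*\|_1\le2\beta w_1\le w_1/4$. ∎

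We define the coefficients $c_k(y)$ by the convergent series

$$\xi(1+\varepsilon)=\sum_{k=0}^\infty c_k(y)\varepsilon^k,\qquad c_0(y)=x^*. \tag{3.3}$$

To describe the part of $x(p)$ which this series misses, give the space $Z=\operatorname{span}\{a_j\mid j\notin J\}$ the norm

$$|b|_*=\min\Big\{\max_{j\notin J}|v_j|\ \Big|\ b=\sum_{j\notin J}v_ja_j\Big\},$$

and put

$$b(\varepsilon)=\sum_{j\in J}\sigma_j\,|a_j'\xi(1+\varepsilon)-y_j|^\varepsilon a_j .$$

This function is real analytic near $0$. The relation $\rho^\varepsilon\perp W$ says that $b(\varepsilon)'s=0$ whenever $a_j's=0$ for all $j\notin J$. Thus $b(\varepsilon)\in Z$.

**Theorem 3.3.** *Let $A$ and $y$ be fixed. If $b$ vanishes identically, then $x(p)=\xi(p)$ for $p$ near $1$. Otherwise let $b_k\varepsilon^k$, $k\ge0$, be the first nonzero term of its Taylor series, and let $\lambda=|b_k|_*$. Then*

$$\|A(x(p)-\xi(p))\|_1\asymp(\lambda\varepsilon^k)^{1/\varepsilon},$$

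*and $\lambda<1$ if $k=0$.*

*Proof.* If $b\equiv0$, then $\xi(p)$ satisfies (1.2). Otherwise put $s=x(p)-\xi(p)$ and $d=As$, so that $d_j=r_j(p)$ for $j\notin J$. By (1.2),

$$\tilde b:=\sum_{j\in J}\varphi(r_j(p))a_j=-\sum_{j\notin J}\varphi(d_j)a_j\in Z. \tag{3.4}$$

The residuals with $j\in J$ stay away from zero as $p\to1$. Lemma 2.3 therefore gives $\tilde b=b(\varepsilon)+O(\varepsilon^{k+1})$. Hence $|\tilde b|_*=\lambda\varepsilon^k(1+O(\varepsilon))$, and

$$|\tilde b|_*^{1/\varepsilon}\asymp(\lambda\varepsilon^k)^{1/\varepsilon}.$$

Let $\delta=\sum_{j\notin J}|d_j|$. From (3.4) we have $|\tilde b|_*\le\delta^\varepsilon$, and also

$$m^{-\varepsilon}\delta^{1+\varepsilon}\le\sum_{j\notin J}|d_j|^{1+\varepsilon}=-\tilde b's\le|\tilde b|_*\,\delta .$$

Thus $|\tilde b|_*^{1/\varepsilon}\le\delta\le m|\tilde b|_*^{1/\varepsilon}$.

The vector $v=\varphi(r(p))-\varphi(A\xi(p)-y)$ is orthogonal to $V_J$ and has the signs of $d$. Since $\{j\mid|d_j|>\delta\}\subset J$, Lemma 2.1 gives $\delta\le\|d\|_1\le\kappa\delta$. This proves the order relation. Finally, $b(0)=-\sum_{j\notin J}u_ja_j$, so $|b(0)|_*<1$. ∎

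**Corollary 3.4.** *For fixed $A$ and $y$, exactly one of the following holds.*

(i) *There is a least $k\ge1$ with $c_k(y)\ne0$, and $x(p)-x^*=c_k(y)\varepsilon^k+O(\varepsilon^{k+1})$.*

(ii) *All $c_k(y)$ with $k\ge1$ vanish, $b\not\equiv0$, and $\|x(p)-x^*\|_1\asymp(\lambda\varepsilon^k)^{1/\varepsilon}$ with $\lambda$ and $k$ as in Theorem 3.3.*

(iii) *$x(p)=x^*$ for all $p$ near $1$.*

*Proof.* Combine (3.3), Lemma 2.3 and Theorem 3.3. ∎

## 4. The Uniform Expansion of $x(p)$

The disc in Lemma 3.2 shrinks to a point when a nonzero residual tends to zero. We overcome this by moving the data slightly.

**Lemma 4.1.** *Let $w_1(y)=1$ and $0<\delta\le1/m$. There is a $\tilde y$ with $\|\tilde y-y\|_\infty=\delta$ and $1\le w_1(\tilde y)\le2$ such that every nonzero entry of $\tilde r=Ax^*(\tilde y)-\tilde y$ satisfies*

$$\big|\ln|\tilde r_j|\big|\le\kappa\ln(2/\delta).$$

*Proof.* Put $\tilde y_j=y_j-\delta$ for $j\in J$, and $\tilde y_j=y_j$ otherwise. The vector $r^0=Ax^*(y)-\tilde y$ vanishes outside $J$, and its entries on $J$ exceed $\delta$. For every $x$,

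$$\|Ax-\tilde y\|_1\ge u'(Ax-\tilde y)=u'r^0=\|r^0\|_1=1+|J|\delta .$$

So $w_1(\tilde y)=1+|J|\delta\le2$, and $r^0$ is an optimal $L_1$ residual. Every optimal residual vanishes outside $J$ and is nonnegative on $J$. By Lemma 1.1, applied to $\tilde y$, the support of $\tilde r$ is exactly $J$, and $0<\tilde r_j\le2$ there.

The asserted bound is clear for entries $\tilde r_i\ge\delta$. Suppose that $0<\tilde r_i<\delta$. Then $\tilde r-r^0\in V_J$ has a component $g$ with $g_i<0$. By (3.2) for $\tilde y$,

$$\sum_{j\in J}g_j\ln(2/\tilde r_j)=0 .$$

All these logarithms are nonnegative, and $g_j>0$ implies $\tilde r_j>r_j^0>\delta$. Hence $|g_i|\ln(2/\tilde r_i)\le\|g\|_1\ln(2/\delta)$, which gives the result. ∎

Fix a number $c>0$, depending only on $A$, such that

$$c\le\big(8\kappa^2(1+\ln2m)\big)^{-2},\qquad\theta^{1/c}\le e^{-1}.$$

Put $R_\nu=c/\nu^2$ and $M=2(\kappa+4mn)$.

**Lemma 4.2.** *Let $w_1(y)=1$ and $f(\varepsilon)=A(x(1+\varepsilon;y)-x^*(y))$. For every integer $\nu\ge1$ there is a holomorphic map $F_\nu$ from the disc $|\varepsilon|<R_\nu$ to $\mathbb C^m$ such that $\|F_\nu\|_1\le M/2$ and*

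$$\|f(\varepsilon)-F_\nu(\varepsilon)\|_1\le\tfrac12Me^{-\nu}\qquad(0<\varepsilon<R_\nu).$$

*Proof.* Take $\tilde y$ from Lemma 4.1 with $\delta=e^{-\nu}/m$, and set

$$F_\nu(\varepsilon)=A\big(\xi(1+\varepsilon;\tilde y)-x^*(y)\big).$$

Lemma 3.2 applies to $\tilde y$ with $L=\kappa(\nu+\ln2m)$, and $(8\kappa L)^{-2}\ge R_\nu$. Together with Lemma 2.2(i), it gives $\|F_\nu\|_1\le\frac12+\kappa\delta\le M/2$. For $0<\varepsilon<R_\nu$, Lemmas 2.2(i) and 2.3 give

$$\|f(\varepsilon)-F_\nu(\varepsilon)\|_1\le\kappa\delta+4mn\,\theta^{\nu^2/c}\le(\kappa+4mn)e^{-\nu}.\qquad∎$$

For $y\in V$ we have $x(p)=x^*$ and $w_1=0$, and we put $c_0(y)=x^*$ and $c_k(y)=0$ for $k\ge1$. Our main result is the following.

**Theorem 4.3.** *Let $A$ be a real $m\times n$ matrix of rank $n<m$, and let $\theta<1$ be given by (2.2).*

(i) *For all $y\in\mathbb R^m$ and $1<p<\infty$,*

$$\|A(x(p)-x^*)\|_1\le\big(K_m(p-1)+2mn\,\theta^{1/(p-1)}\big)\,w_1(y).$$

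(ii) *There is a constant $C$, depending only on $A$, such that for all $y\in\mathbb R^m$, $1<p<\infty$ and $N\ge1$,*

$$\Big\|A\Big(x(p)-\sum_{k=0}^{N-1}c_k(y)(p-1)^k\Big)\Big\|_1\le C^N(N!)^2(p-1)^N\,w_1(y).$$

(iii) *On bounded subsets of $\mathbb R^m$, each $c_k$ is Hölder continuous of every order less than $1$.*

*Proof.* (i) Add the estimates of Lemmas 2.3 and 3.1.

(ii) We may assume $w_1=1$. With the notation of Lemma 4.2, put $F_0=0$ and $G_\nu=F_{\nu+1}-F_\nu$ for $\nu\ge0$. Then $G_\nu$ is holomorphic and bounded by $M$ on $|\varepsilon|<R_{\nu+1}$, and it is bounded by $Me^{-\nu}$ on $(0,R_{\nu+1})$.

Rescale this disc to the unit disc and apply Lemma A.2. We obtain an absolute constant $\alpha\in(0,1]$ such that

$$\|G_\nu(\varepsilon)\|_1\le Me^{-\alpha\nu}\quad\text{for }|\varepsilon|\le2s_\nu,\qquad s_\nu=\frac{c}{4(\nu+1)^2}.$$

By Cauchy's inequalities, the Taylor coefficients of $G_\nu$ satisfy

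$$\|G_{\nu,k}\|_1\le Me^{-\alpha\nu}(2s_\nu)^{-k}. \tag{4.1}$$

In particular, $f_k=\sum_{\nu\ge0}G_{\nu,k}$ converges absolutely for each $k$.

Fix $\varepsilon>0$, and let $\mu\ge0$ be the least index with $s_\mu<\varepsilon$. Then

$$f(\varepsilon)-\sum_{k<N}f_k\varepsilon^k=\big(f(\varepsilon)-F_\mu(\varepsilon)\big)+\sum_{\nu<\mu}\sum_{k\ge N}G_{\nu,k}\varepsilon^k-\sum_{\nu\ge\mu}\sum_{k<N}G_{\nu,k}\varepsilon^k. \tag{4.2}$$

In both double sums $(\varepsilon/s_\nu)^k\le(\varepsilon/s_\nu)^N$. By (4.1), each inner sum therefore has norm at most $2Me^{-\alpha\nu}(\varepsilon/s_\nu)^N$.

The first term on the right of (4.2) satisfies

$$\|f(\varepsilon)-F_\mu(\varepsilon)\|_1\le Me^{-\mu}\le Me^{-\alpha\mu}(\varepsilon/s_\mu)^N .$$

For $\mu\ge1$ this follows from Lemma 4.2, because $\varepsilon\le s_{\mu-1}<R_\mu$. For $\mu=0$ it follows from $\|r(p)\|_1\le m\|r(p)\|_p\le m\|r^*\|_p\le m$, which gives $\|f(\varepsilon)\|_1\le m+1\le M$.

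Altogether,

$$\Big\|f(\varepsilon)-\sum_{k<N}f_k\varepsilon^k\Big\|_1\le3M\Big(\frac{4\varepsilon}c\Big)^N\sum_{\nu\ge0}e^{-\alpha\nu}(\nu+1)^{2N}.$$

Since $t^{2N}\le(2N)!\,(2/\alpha)^{2N}e^{\alpha t/2}$ for $t\ge0$, and $(2N)!\le4^N(N!)^2$, the right side is at most $C^N(N!)^2\varepsilon^N$ with $C$ depending only on $A$.

It remains to identify the coefficients. By Lemma 2.3 and (3.3), $f$ also has the asymptotic expansion $\sum_{k\ge1}Ac_k(y)\varepsilon^k$ as $\varepsilon\to0+$. Such expansions are unique, so $f_0=0$ and $f_k=Ac_k(y)$ for $k\ge1$.

(iii) Fix $N>k$. By Lagrange interpolation there are numbers $\omega_1,\dots,\omega_N$ such that, for every $h>0$, the coefficient of $t^k$ in any polynomial $P(t)$ of degree less than $N$ equals $h^{-k}\sum_i\omega_iP(ih)$. Apply this to $P(t)=\sum_{l<N}A(c_l(y)-c_l(\tilde y))t^l$. For $y\neq\tilde y$ in a bounded set, part (ii) and Lemma 2.2(i) yield

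$$\|A(c_k(y)-c_k(\tilde y))\|_1\le\mathrm{const}\cdot h^{-k}\big(\|y-\tilde y\|_\infty+h^N\big).$$

The choice $h=\|y-\tilde y\|_\infty^{1/N}$ gives the exponent $1-k/N$, and $N$ is arbitrary. ∎

## 5. Remarks and Examples

If $A$ has integer entries and its $n\times n$ minors are bounded in modulus by $\Delta$, then Theorem 4.3(i) can be used without computing $\theta$. By Cramer's rule, an elementary vector can be scaled so that its entries are integers of modulus at most $\Delta$. Hence $\theta\le1-1/(m\Delta)$, and

$$\|A(x(p)-x^*)\|_1\le\big(K_m\varepsilon+2mn\,e^{-1/(m\Delta\varepsilon)}\big)w_1 .$$

Part (i) of the theorem also holds under linear inequality constraints, such as monotonicity or convexity of the approximant.

**Proposition 5.1.** *Let $x(p)$, $M_1$ and $w_1$ be defined by minimization over a nonempty polyhedron $\{x\mid Bx\le h\}$, and let $x^*$ minimize the function of Lemma 1.1 on $M_1$. Then Theorem 4.3(i) holds with some $\theta<1$ depending only on $A$ and $B$.*

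*Proof.* We may assume $w_1>0$. Define $\theta$ by (2.2), with $g=As$ running over the first blocks of the elementary vectors $(As,Bs)$ of the range of $\binom AB$. Apply Lemma A.1 in this range to the image of $x(p)-\xi(p)$. For each component $(As,Bs)$, both $\xi(p)+ts$ and $x(p)-ts$ are feasible for $0\le t\le1$. Thus (2.3) holds with $g'\varphi(r(p))\le0$, and the rest of the proof of Lemma 2.3 is unchanged.

The optimal $L_1$ residuals form a convex subset of an $L_1$ sphere, so they lie in one closed orthant. After sign changes and scaling they form a convex set of probability vectors. The proof of Lemma 3.1 uses only this fact and the minimizing properties of $x^*$ and $\xi(p)$. ∎

We conclude with three examples, all with $n=1$.

**Example 1: the constant $\frac1{16}$.** For $m\ge9$ let $k=\lfloor\sqrt m\rfloor-1$. Let the column $A$ contain the entry $1$ once, the entry $-1/k$ exactly $2k$ times, the entry $1/k^2$ exactly $k^2$ times, and zeros otherwise. Put $y_j=-|a_j|$. Then (1.1) equals

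$$(1+k^{-2\varepsilon})|1+x|^p+2k^{-\varepsilon}|1-x|^p .$$

Thus $w_1=4$, $\|Ax\|_1=4|x|$, and

$$x(p)=-\tanh\frac{\ln\cosh(\varepsilon\ln k)}{2\varepsilon},\qquad x^*=0.$$

Consequently

$$\lim_{p\to1+}\frac{\|A(x(p)-x^*)\|_1}{(p-1)w_1}=\frac{\ln^2k}4=\Big(\frac1{16}+o(1)\Big)\ln^2m\qquad(m\to\infty).$$

So the leading term of $K_m$ is best possible, whatever exponentially small term is allowed.

**Example 2: the exponential term.** Let $A=g$ be any column with $\theta>0$, and let $I$ attain the maximum in (2.2). Put $y_j=g_j$ for $j\in I$, and $y_j=0$ otherwise. Then $M_1=\{0\}$ and $|b(0)|_*=\theta$, so Theorem 3.3 gives $|x(p)|\asymp\theta^{1/\varepsilon}$. Hence for $n=1$ the base $\theta$ in Lemma 2.3 cannot be lowered.

Rates faster than exponential also occur. For $A=(1,1,1)'$ and $y=(-1,0,2)'$ we have $M_1=\{0\}$ and $b(\varepsilon)=1-2^\varepsilon$, so $|x(p)|\asymp(\varepsilon\ln2)^{1/\varepsilon}$.

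**Example 3: the factor $(N!)^2$.** Although (3.3) converges for each $y$, the factorial growth in Theorem 4.3(ii) is necessary.

**Proposition 5.2.** *Let $A=(1,-2,1,1,-1)'$ and $\varepsilon_0>0$. Suppose that the numbers $B_N$ satisfy*

$$\Big|x(1+\varepsilon;y)-\sum_{k<N}c_k(y)\varepsilon^k\Big|\le B_N\varepsilon^Nw_1(y)$$

*for all $y$ and $0<\varepsilon\le\varepsilon_0$. Then there is a $\gamma>0$ such that $B_N\ge\gamma^N(N!)^2$ for all large $N$.*

*Proof.* Put $\ell=-N(0,1,2,3,3)'$ and $y^N=-e^\ell$. Then $w_1(y^N)\le2$, and

$$\sum a_j=0,\qquad\sum a_j\ell_j=0,\qquad\sum a_j\ell_j^2=2N^2. \tag{5.1}$$

Substitute $\varepsilon=\tau/N^2$, $x=e^{-3N}t$ and $t=-\tanh(\zeta/2)$. For real $\zeta$ all residuals are positive. Their logarithms are $\ell_j+\lambda_j$, where $\lambda_j=\ln(1+a_je^{-3N-\ell_j}t)$. In particular,

$$\lambda_4=\ln\frac2{1+e^\zeta},\qquad\lambda_5=\lambda_4+\zeta .$$

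Equation (1.2) becomes

$$H_N(\zeta,\tau):=\sum_ja_j\psi_\varepsilon(\ell_j+\lambda_j)=0 .$$

Let $\Gamma_+$ and $\Gamma_-$ be the closed right and left halves of the circle $|\tau-i\pi|=\pi$. Let $\Omega_\pm$ and $U_\pm$ be their open neighborhoods of radius 1 and 3, respectively. Each $U_\pm$ is simply connected, and its closure contains no zero of $1+e^\zeta$. For large $N$ the functions $\lambda_j$ therefore continue holomorphically from $(-3,3)$ to $U_\pm$. There $\lambda_4$ and $\lambda_5$ are bounded, and $\lambda_1,\lambda_2,\lambda_3=O(e^{-N})$.

For $s=O(N)$ and bounded $\tau$ we have $\psi_\varepsilon(s)=s+\varepsilon s^2/2+O(1/N)$. Using (5.1), we obtain

$$H_N(\zeta,\tau)=\tau-\zeta+O(1/N)\qquad\text{uniformly on }U_\pm\times\Omega_\pm .$$

By Rouché's theorem, for large $N$ and $\tau\in\Omega_\pm$ there is exactly one zero $\zeta_N^\pm(\tau)$ in $|\zeta-\tau|<1$. It is simple, hence holomorphic in $\tau$, and it equals $\tau+O(1/N)$. The functions $t_N^\pm=-\tanh(\zeta_N^\pm/2)$ are thus uniformly bounded and converge uniformly on $\Omega_\pm$ to $-\tanh(\tau/2)$.

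For $\tau\in S=[\frac14,\frac12]$, the function $H_N(\cdot,\tau)$ is real and changes sign on $[\tau-1,\tau+1]$. The zero is then real, so $t_N^\pm(\tau)=e^{3N}x(1+\tau/N^2;y^N)$. By hypothesis there is a polynomial $P_N$ of degree less than $N$, the same for both signs, such that

$$|t_N^\pm-P_N|\le2e^{3N}N^{-2N}B_N=:\eta_N^N\qquad\text{on }S.$$

Suppose that $\eta_N\to0$ along a subsequence. Along it the $P_N$ are uniformly bounded on $S$. Lemma A.3 gives $|t_N^\pm-P_N|\le C_1^N$ on $\Omega_\pm$ for some $C_1\ge1$. Lemma A.2 then gives an $\alpha>0$ such that

$$|t_N^\pm-P_N|\le(C_1\eta_N^\alpha)^N\to0\qquad\text{on }\Gamma_\pm .$$

Hence these polynomials converge to $-\tanh(\tau/2)$ uniformly on the whole circle. This is impossible: their integrals over the circle vanish, whereas $\tanh(\tau/2)$ has exactly one pole inside it, and that pole is simple. Therefore $\liminf\eta_N>0$, and the assertion follows from $N^{2N}\ge(N!)^2$. ∎

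## Appendix

We state here the three classical results used above. The first is due to Rockafellar [10].

**Lemma A.1.** *Every vector $d$ in an $n$-dimensional subspace $V$ of a real coordinate space is a sum of at most $n$ elementary vectors $g$ of $V$, each satisfying $g_jd_j>0$ whenever $g_j\ne0$.*

Since there is no cancellation in such a sum, the second condition in (2.1) follows from the first.

**Lemma A.2.** *Let $\Omega\subset\mathbb C$ be a bounded simply connected domain, $S\subset\Omega$ a closed segment of positive length, and $K\subset\Omega$ compact. There is an $\alpha\in(0,1]$ with the following property. If $G:\Omega\to\mathbb C^m$ is holomorphic, $\|G\|_1\le M$ on $\Omega$, and $\|G\|_1\le M\eta$ on $S$ with $0\le\eta\le1$, then $\|G\|_1\le M\eta^\alpha$ on $K$.*

*Proof.* By composing with linear functionals of norm one, we may assume that $G$ is scalar. Let $\omega$ be the harmonic measure of $S$ in $\Omega\setminus S$, extended by the value 1 on $S$. It is continuous and positive in $\Omega$. The two-constants theorem [9, Section 4.3] gives $|G|\le M\eta^\omega$. Take $\alpha=\min_K\omega$. ∎

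The last statement is a special case of Bernstein's lemma [9, Section 5.5].

**Lemma A.3.** *For a segment $S$ of positive length and a bounded set $\Omega\subset\mathbb C$, there is a $C\ge1$ such that $\sup_\Omega|P|\le C^N\sup_S|P|$ for every $N$ and every polynomial $P$ of degree at most $N$.*
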